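# One Repeated Variable Makes Two-Clause Elementary Formal Systems Hard to Learn with Membership and Superset Queries

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Kato, Matsumoto and Miyahara showed that restricted two-clause elementary formal systems (EFSs) over at least five symbols can be identified in polynomial time with membership and superset queries. Their patterns are regular, that is, no variable occurs twice in a pattern. We show that this condition cannot be relaxed even by one occurrence. Over every finite alphabet with at least two symbols, EFSs with two unit clauses require exponentially many membership and superset queries, in the size of the target, once a single variable may occur twice. With two repeated variables in the base clause, the same holds for EFSs consisting of a base clause and a regular recursive clause. If one of two unit clauses contains a suitable fixed pattern with more repeated variables, then no computable function of the size of the target bounds the number of these queries. The bounds hold even if a superset query may ask about any language and receives a shortest counterexample.

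**key words:** exact learning, superset queries, elementary formal systems, pattern languages, lower bounds

## 1. Introduction

Elementary formal systems (EFSs) are logic programs whose terms are patterns, that is, strings of constants and variables. They give a common framework for learning formal languages [2]. For instance, the clause $p(xaybz)\leftarrow$ generates the strings obtained by replacing $x,y,z$ with nonempty strings. Its pattern is *regular*: no variable occurs twice. The pattern in $p(xaybx)\leftarrow$ is not regular, and it forces two parts of a string to agree.

Two positive results are known for superset queries. Angluin [1] identified a single pattern, regular or not, with polynomially many of them. Kato, Matsumoto and Miyahara [7] treated the class $r\mathcal{EFS}$ of restricted two-clause EFSs, in which all patterns are regular. For alphabets of at least five symbols, they gave a polynomial time algorithm using membership and superset queries. They also showed that membership, equivalence and subset queries do not suffice. Thus repeated variables are harmless with one clause, and a second clause is harmless without repeated variables.

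In this paper, we show that the two results cannot be combined. We prove the following bounds on the number of membership and superset queries, for every finite alphabet with at least two symbols.

1. Two unit clauses require $2^{\Omega(n)}$ queries for targets of size at most $n$, even if one variable occurs twice and all others occur once. The pattern with the repeated variable has length 34 and may be told to the learner (Theorem 1).
2. A base clause and a recursive clause require $2^{\Omega(n)}$ queries if the base clause has two repeated variables. All other conditions of $r\mathcal{EFS}$ are kept (Theorem 2).
3. There is a fixed pattern $\pi_3$ for which no computable function of $n$ bounds the number of queries needed to identify the union of $L(\pi_3)$ and one regular pattern language (Theorem 3).

Theorem 1 is sharp in both parameters: removing one clause leads to [1], and removing one occurrence of the variable leads to [7]. Theorem 3 is matched by an upper bound that is computable from the halting problem (Theorem 4).

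Unions of two pattern languages are inferable in the limit from positive data [10]. Sakamoto, Hirata and Arimura [9] studied hereditary EFSs with equivalence queries and variants of membership queries. Nessel and Lange [8] studied query learning of erasing patterns, whereas our substitutions are nonerasing. We know of no earlier lower bound of the above kind for two nonerasing patterns.

Our proofs use several earlier ideas. The adversary argument is Angluin's [1]. Letting one pattern absorb all malformed instances of another is the method by which inclusion of pattern languages was proved undecidable, by Jiang et al. [6], Freydenberger and Reidenbach [5], and Bremer and Freydenberger [3]. Lemma 6 is a version of their construction. Expressing a disjunction by letting a leftmost embedding gain ground is familiar from reductions for subsequence problems.

We add two ingredients. The first is a family of regular patterns each of which misses a different small part of a common set (Lemma 3). The second is a way to cut out that set with only one repeated occurrence of a variable (Lemma 4).

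Section 2 fixes notation, and Sect. 3 describes the learning model. Section 4 proves the exponential bounds. Section 5 proves the noncomputable bound and its counterpart.

## 2. Preliminaries

Throughout, $\Sigma$ is a finite alphabet containing two distinct symbols $a$ and $b$. A *pattern* is a nonempty string of symbols of $\Sigma$ and variables, and $|\pi|$ is its length. The language $L(\pi)$ consists of the strings obtained from $\pi$ by substituting a string in $\Sigma^+$ for each variable, the same string at all of its occurrences. A variable is *repeated* if it occurs more than once. A pattern is *regular* if it has no repeated variable. Substrings are always contiguous. A *run* of a string is a maximal nonempty substring consisting of $b$'s.

**Definition 1:** Fix a unary predicate symbol $p$. For patterns $\pi$ and $\tau$, we consider two forms of EFS, both of *size* $|\pi|+|\tau|$.

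- $\{\pi,\tau\}$ consists of the unit clauses $p(\pi)\leftarrow$ and $p(\tau)\leftarrow$. Its language is $L(\pi)\cup L(\tau)$.
- $(\pi,\tau)$ consists of the base clause $p(\pi)\leftarrow$ and the recursive clause $p(\tau)\leftarrow p(x_1),\dots,p(x_k)$, where $x_1,\dots,x_k$ ($k\ge1$) are the variables of $\tau$. Its language is the least set that contains $L(\pi)$ and is closed under substituting its own members for the variables of $\tau$.

We write $L(\Gamma)$ for the language of an EFS $\Gamma$, and regard the one-clause EFS $\{\pi\}$ as $\{\pi,\pi\}$. The class $r\mathcal{EFS}$ of [7] consists of those EFSs in Definition 1 for which $\pi$ and $\tau$ are regular and, in the second form, $\pi$ contains a variable. Note that $L((\pi,\tau))\subseteq L(\pi)\cup L(\tau)$.

**Example 1:** The EFSs $\{xay,\ bzb\}$ and $(axb,\ ayb)$ belong to $r\mathcal{EFS}$. The EFS $\{xax,\ bzb\}$ does not, since $x$ is repeated.

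## 3. Learning Model

We work in the exact learning model [1], as used in [7]. Let $\Gamma_*$ be the target.

1. A *membership query* presents a string $w$ and is told whether $w\in L(\Gamma_*)$.
2. A *superset query* presents a language $H$. The answer is "yes" if $L(\Gamma_*)\subseteq H$. Otherwise it is a counterexample in $L(\Gamma_*)-H$.

A learner is a deterministic strategy that asks such queries. It *identifies* $\Gamma_*$ if, for all legal answers, it stops and outputs a description of $L(\Gamma_*)$. As in [7], cost is measured against the size of the target alone, and not against the lengths of counterexamples. We count only queries.

Our lower bounds grant the learner more than [7] does. The learner need not be computable, $H$ may be any language, and the counterexample may always be the least one in length-lexicographic order.

The next lemma is a form of an argument in [1].

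**Lemma 1:** Let $L_1,\dots,L_N$ be subsets of a language $M$ such that the sets $M-L_i$ are nonempty and pairwise disjoint. Let $\mathcal A$ be a learner that identifies targets with languages $L_1,\dots,L_N$.

(1) On one of these targets, $\mathcal A$ asks at least $N-1$ queries.

(2) If $\mathcal A$ also identifies a target with language $M$, then it asks at least $N$ queries on that target.

**Proof.** Answer every query as if the target language were $M$, using least counterexamples. A "yes" to a superset query and a "no" to a membership query are correct for every $L_i$.

Any other answer concerns a string $w\in M$, either the queried string or the counterexample. It is correct for every $L_i$ that contains $w$, and a least counterexample remains least for such an $L_i$. At most one $L_i$ omits $w$. Hence, after $j$ queries, at least $N-j$ of the $L_i$ agree with all answers.

The languages $M,L_1,\dots,L_N$ are distinct, and $\mathcal A$ cannot stop while two languages that it must identify agree with all answers. This gives (2). It also shows that $\mathcal A$ asks at least $N-1$ queries. Some $L_i$ agrees with the first $N-1$ answers, which gives (1). □

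## 4. Exponential Hardness Results on Learnability

We first state the two theorems of this section. Their proofs follow the lemmas. The constant $C$ depends only on $\Sigma$.

**Theorem 1:** There is a pattern $\pi_1$ of length 34, in which one variable occurs twice and every other variable once, with the following property. For every $m\ge1$ there are $2^m$ EFSs $\{\pi_1,\tau\}$, with $\tau$ regular and of size at most $18m+C$, such that any learner identifying all of them asks at least $2^m-1$ membership and superset queries on one of them.

**Theorem 2:** There is a pattern $\pi_2$ of length 36, with two repeated variables, with the following property. For every $m\ge1$ there are $2^m$ EFSs $(\pi_2,\tau)$, with $\tau$ regular and of size at most $18m+C$, such that any learner identifying all of them asks at least $2^m-1$ membership and superset queries on one of them.

Write $[i]=b^ia^{40}$. For $d\in\{1,2\}$, define the *block*
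$$P_d=[5][1][2][4][d][3][1][2][4][3].$$
Let $\mathcal P=(P_1a^*\cup P_2a^*)^*$.

**Definition 2:** A string $z$ is *well formed* if $z\in\mathcal Pb^5$, that is, if
$$z=P_{d_1}a^{n_1}P_{d_2}a^{n_2}\cdots P_{d_k}a^{n_k}b^5$$
for some $k\ge0$, $d_j\in\{1,2\}$ and $n_j\ge0$. We call $d_1\cdots d_k$ the *data* of $z$, and $n_1,\dots,n_k$ its *paddings*.

The decomposition is unique, because $b^5$ occurs only at the start of each block and at the end of $z$.

Call a string *admissible* if it is a substring of a member of $\mathcal P$. If $z$ is well formed, then $aza$ is admissible. Put $K=|P_2|+5$, and define the finite set
$$F=\{u\sigma \mid u\text{ is admissible},\ \sigma\in\Sigma,\ u\sigma\text{ is not admissible},\ |u\sigma|\le K\}.$$
Admissible strings do not contain $b^6$, so no member of $F$ contains $b^7$.

**Lemma 2:** Suppose that $z\in\Sigma^+$ begins and ends with $b^5$ and has no substring in $F$. Then $z$ is well formed.

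**Proof.** By induction on their length, all substrings of $z$ of length at most $K$ are admissible. We use two facts about members of $\mathcal P$.

(i) Every occurrence of $b^5$ starts a block.

(ii) Every occurrence of $P_1$, $P_2$ or $a^{41}$ is followed by $a$, by $b^5$, or by nothing.

Suppose that $z=uz'$, where $u\in\mathcal P$ and $z'$ begins with $b^5$. Initially $u$ is empty. Apply (i) to the prefix of $z'$ of length $\min(|z'|,|P_2|)$. Then either $z'$ is a proper prefix of a block, or $z'$ begins with a block.

In the first case $z'=b^5$, since $z'$ ends with $b^5$. Thus $z$ is well formed.

In the second case write $z'=P_da^nz''$ with $n$ maximal. As $z$ ends with $b^5$, we have $|z''|\ge5$, and $z''$ does not begin with $a$. The string $P_da^n$ ends with $P_d$ or with $a^{41}$. That suffix, together with the next five symbols, is admissible. By (ii), $z''$ begins with $b^5$. We repeat the argument with the shorter string $z''$. □

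Next we define the regular patterns. Write $\langle i\rangle=ab^ia$. For $m\ge1$ and $e=e_1\cdots e_m\in\{1,2\}^m$, let
$$\gamma_e=[5][1][2]\,b^4a\ \prod_{i=1}^{m}\Bigl(x_{3i-2}\,\langle 3-e_i\rangle\,x_{3i-1}\,\langle3\rangle\,x_{3i}\,\langle4\rangle\Bigr)\ x_{3m+1}\,ab^5 ,$$
where the product denotes concatenation. Each factor of the product has length at most 18. Every string in $L(\gamma_e)$ begins and ends with $b^5$.

**Lemma 3:** Let $z$ be well formed, with data $d=d_1\cdots d_k$.

(1) $z\in L(\gamma_e)$ if and only if $k>m$, or $k=m$ and $d\ne e$.

(2) Any substitution that turns $\gamma_e$ into $z$ assigns to each variable a string beginning with $a^{38}$.

**Proof.** The string $\langle i\rangle$ matches exactly the runs of length $i$ that have an $a$ on both sides. Consecutive runs of $z$ are separated by at least 40 $a$'s. The constants on the two sides of a variable take at most two of the $a$'s that follow the preceding run. This proves (2).

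For (1), the case $k=0$ is clear, so let $k\ge1$. The run lengths in the $j$-th block are
$$5,\ 1,\ 2,\ \underline{4},\ d_j,\ 3,\ 1,\ 2,\ \overline{4},\ 3 .$$
Let $\lambda_j$ be the underlined run and $\mu_j$ the overlined run. The constant prefix of $\gamma_e$ matches $z$ as far as $\lambda_1$. Hence $z\in L(\gamma_e)$ if and only if
$$3-e_1,\,3,\,4,\quad 3-e_2,\,3,\,4,\quad\dots,\quad 3-e_m,\,3,\,4$$
is a subsequence of the run lengths after $\lambda_1$. It suffices to follow the leftmost embedding. Consider one triple $g,3,4$ with $g\in\{1,2\}$.

- Starting after $\lambda_j$ with $d_j=g$, it uses the run $d_j$ and the next 3, and ends at $\mu_j$.
- Starting after $\lambda_j$ with $d_j\ne g$, it finds $g$ in the second pair $1,2$ of block $j$. It then uses the last 3 of that block and ends at $\lambda_{j+1}$.
- Starting after $\mu_j$, it finds $g$ in the first pair $1,2$ of block $j+1$. It then uses the first 3 of that block and ends at $\mu_{j+1}$.

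In the last two cases the embedding fails if there is no block $j+1$.

Now $d_i=3-e_i$ holds exactly when $d_i\ne e_i$. By induction, the $i$-th triple ends at $\lambda_{i+1}$ if $d_1\cdots d_i=e_1\cdots e_i$, and at $\mu_i$ otherwise, provided that the run in question exists. Taking $i=m$ gives (1). □

**Example 2:** Let $e=12$, so that the sequence to be embedded is $2,3,4,1,3,4$. If the data is $11$, the two triples end at $\lambda_2$ and $\mu_2$, and $z\in L(\gamma_e)$. If the data is $12$, the second triple needs $\lambda_3$, which does not exist.

We now remove the strings that are not well formed. Use the markers $\#=ab^7a$ and $\S=ab^8a$. Let $F=\{f_1,\dots,f_r\}$, and define
$$h=b^9\,\#f_1\#f_2\#\cdots\#f_r\#\,a\,\S\,a,$$
$$\pi_1=x_1\,\#\,y\,\#\,x_2\,\S\,x_3\,y\,x_4 .$$
The pattern $\pi_1$ has length 34, and only $y$ is repeated. The first occurrence of $y$ selects an entry from the list in $h$. The second searches for that entry in the rest of the string.

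**Lemma 4:** Let $z\in\Sigma^+$ begin and end with $b^5$. Then $hza\in L(\pi_1)$ if and only if $z$ is not well formed.

**Proof.** Suppose that $z$ is not well formed. By Lemma 2, $z=z_1f_jz_2$ for some $j$. Substitute $f_j$ for $y$, $az_1$ for $x_3$, and $z_2a$ for $x_4$. Substitute for $x_1$ the part of $h$ before the entry $\#f_j\#$, and for $x_2$ the part between that entry and $\S$. All these strings are nonempty, so $hza\in L(\pi_1)$.

Suppose that $z$ is well formed. Neither $z$ nor any $f_j$ contains $b^7$. Therefore $\#$ and $\S$ occur in $hza$ only where they are displayed in $h$.

Assume that $hza\in L(\pi_1)$. The value of $y$ lies between two occurrences of $\#$. It is thus some $f_j$ or contains $\#$, and in either case it is not admissible. But it also occurs after the unique $\S$, and so is a substring of the admissible string $aza$. This is a contradiction. □

**Proof of Theorem 1.** For $e\in\{1,2\}^m$, let $L_e=L(\{\pi_1,\ h\gamma_ea\})$. These EFSs have size at most $18m+C$. By Lemma 4,
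$$L_e=L(\pi_1)\cup\{hza\mid z\text{ is well formed and }z\in L(\gamma_e)\},$$
and the union is disjoint. Put
$$M=L(\pi_1)\cup\{hza\mid z\text{ is well formed and has at least }m\text{ blocks}\}.$$
By Lemma 3 (1), $L_e\subseteq M$ and
$$M-L_e=\{hza\mid z\text{ is well formed with data }e\}.$$
These $2^m$ sets are nonempty and pairwise disjoint. Lemma 1 (1) completes the proof. □

In the recursive form, the variables of $\tau$ range only over the language being defined. The base pattern must therefore generate the strings that fill the gaps of $\gamma_e$, and yet avoid the strings that encode well formed $z$. We achieve this by letting a variable stand for the symbol $b$.

Let $\hat\pi_1$ be $\pi_1$ with every $b$ replaced by one new variable $v$, and put
$$\pi_2=v\,a\,\hat\pi_1 .$$
This pattern has length 36, and its repeated variables are $v$ and $y$.

**Lemma 5:** (1) Every string beginning with $a^{38}$ belongs to $L(\pi_2)$.

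(2) Let $z\in\Sigma^+$ begin and end with $b^5$. Then $ba\,hza\in L(\pi_2)$ if and only if $z$ is not well formed.

**Proof.** (1) The only constant in $\pi_2$ is $a$, and its last symbol $x_4$ occurs once. Substitute $a$ for every other variable, and the rest of the string for $x_4$.

(2) If $z$ is not well formed, substitute $b$ for $v$ and apply Lemma 4.

Let $z$ be well formed, and assume that $ba\,hza\in L(\pi_2)$. This string begins with $bab^9a$ and contains $b^9$ only once. The value of $v$ is a prefix of it that is followed by $a$. Hence the value is $b$ or begins with $bab^9$. The latter is impossible, since $v$ is repeated. So the value is $b$, and $hza\in L(\pi_1)$. This contradicts Lemma 4. □

**Proof of Theorem 2.** For $e\in\{1,2\}^m$, let $\tau_e=ba\,h\gamma_ea$ and $L_e=L((\pi_2,\tau_e))$. We claim that
$$L_e=L(\pi_2)\cup\{ba\,hza\mid z\text{ is well formed and }z\in L(\gamma_e)\}.$$
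The inclusion $\subseteq$ follows from $L_e\subseteq L(\pi_2)\cup L(\tau_e)$ and Lemma 5 (2).

Conversely, let $z\in L(\gamma_e)$ be well formed. By Lemma 3 (2) and Lemma 5 (1), the strings substituted for the variables of $\gamma_e$ belong to $L(\pi_2)$. One application of the recursive clause therefore yields $ba\,hza$. This proves the claim. The union is disjoint by Lemma 5 (2).

Let $M$ consist of $L(\pi_2)$ and all $ba\,hza$ with $z$ well formed and having at least $m$ blocks. By Lemma 3 (1), $L_e\subseteq M$, and $M-L_e$ consists of the strings $ba\,hza$ for which $z$ is well formed with data $e$. Lemma 1 (1) applies. □

## 5. A Noncomputable Lower Bound

With more repeated variables, the fixed pattern can also check the paddings. This leads to the following theorem, which is proved after two lemmas.

**Theorem 3:** There are a pattern $\pi_3$, a constant $C$, and regular patterns $\tau_n$ ($n\ge1$), each with one variable and of length $n+C$, with the following property. Let $\mathcal A$ be a learner that identifies every EFS $\{\pi_3,\tau\}$ with $\tau$ regular, using membership and superset queries. Then, for every total computable function $\varphi$, there are infinitely many $n$ for which $\mathcal A$ asks more than $\varphi(n)$ queries on the target $\{\pi_3,\tau_n\}$.

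The first lemma lets one pattern simulate a finite union. It follows the method of [3], [5], [6], and we include a proof of the form that we need.

**Lemma 6:** Let $\eta_1,\dots,\eta_s$ be patterns that do not contain $b^7$. There are a pattern $\pi$ and strings $h',t'$ such that the following hold for all $z\in\Sigma^+$.

(1) If $z\in L(\eta_j)$ for some $j$, then $h'zt'\in L(\pi)$.

(2) If $h'zt'\in L(\pi)$ and $z$ does not contain $b^7$, then $z\in L(\eta_j)$ for some $j$.

**Proof.** Rename variables so that the $\eta_j$ share none. Let $D_j$ be the result of substituting $a$ for every variable of $\eta_j$. It does not contain $b^7$.

Besides $\#$ and $\S$, use the markers $\circ=ab^9a$ and $\bullet=ab^{10}a$. Let $c_s=\bullet$, and let $c_i=\circ$ for the other $i$ with $1\le i\le 2s-1$. With new variables $x_i$ and $v_i$, define
$$D=a\,{\circ}D_1{\circ}\,a\,{\circ}D_2{\circ}\,a\cdots a\,{\circ}D_s{\circ}\,a,$$
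$$h'=a\,\#c_1\#c_2\#\cdots\#c_{2s-1}\#\,a\,\S\,D\,\bullet,\qquad t'=\bullet\,D,$$
$$\pi=x_0\,\#v_1\#\cdots\#v_s\#\,x_1\,\S\,x_2\ \prod_{i=1}^{s}\bigl(v_i\,\eta_i\,v_i\,x_{i+2}\bigr).$$

(1) Substitute $c_{s-j+i}$ for $v_i$. Then $v_j$ becomes $\bullet$, and every other $v_i$ becomes $\circ$. Match $v_j\eta_jv_j$ with $\bullet z\bullet$. Match $v_i\eta_iv_i$ with ${\circ}D_i{\circ}$, in the first copy of $D$ if $i<j$ and in the second if $i>j$. The variables $x_i$ take the remaining parts, each of which contains a displayed $a$.

(2) In $h'zt'$, the markers occur only where they are displayed. In particular, $\S$ occurs once and no $\#$ occurs after it. The value of each $v_i$ occurs after $\S$, so it contains no $\#$. It is also enclosed by two occurrences of $\#$.

Hence $v_1,\dots,v_s$ take $s$ consecutive values among $c_1,\dots,c_{2s-1}$, and some $v_j$ takes the value $c_s=\bullet$. After $\S$, the marker $\bullet$ occurs exactly twice, on the two sides of $z$. Thus $z\in L(\eta_j)$. □

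We use Conway's FRACTRAN [4]. Given a finite list of positive fractions and an integer $n\ge1$, let $g(n)$ be the first integer among the products of $n$ with the fractions in the list. If none of the products is an integer, $g(n)$ is undefined. Let $T(n)$ be the number of times that $g$ can be applied in succession, starting from $n$. By Conway's universality theorem, there is a list for which it is undecidable whether $T(n)<\infty$. Fix such a list.

Let $q\ge60$ be a common multiple of the denominators. The fraction applied to $n$, if any, depends only on $n\bmod q$. Call a residue $i$ with $0\le i<q$ *live* if some fraction applies to the numbers congruent to $i$. If $\alpha$ is the first such fraction, put $A_i=\alpha q$ and $B_i=\alpha i$. These are integers with $0\le B_i<A_i$, and
$$g(q\ell+i)=A_i\ell+B_i .$$

**Definition 3:** The *error forms* are the following, for all $f\in F$, all $d,d'\in\{1,2\}$, and all live $i$.

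**E-1** $x\,f\,x'$.

**E-2** $x\,P_d\,y^q a^i\,b^5$.

**E-3** $x\,P_d\,y^qa^i\,P_{d'}\,y^{A_i}a^{B_i+1}\,x'$.

**E-4** $x\,P_d\,y^qw^qa^{i+\delta q}\,P_{d'}\,y^{A_i}a^{r}\,b\,x'$ for $0\le r<A_i$, where $\delta=0$ if $r<B_i$ and $\delta=1$ otherwise.

A string *has an error* if it is obtained from an error form by substituting possibly empty strings for the variables $x,x',y,w$.

Form E-2 detects a computation that stops too early. Forms E-3 and E-4 detect a next value that is too large or too small.

**Lemma 7:** Let $n\ge1$ and $T=T(n)<\infty$.

(1) Suppose that $z$ begins with $P_1a^nb^5$, ends with $b^5$, and has no error. Then $z$ is well formed and has at least $T+1$ blocks.

(2) A well formed string whose paddings are $n,g(n),\dots,g^T(n)$ has no error, whatever its data.

**Proof.** (1) By E-1 and Lemma 2, $z$ is well formed. Let $n_0,\dots,n_k$ be its paddings, so that $n_0=n$. Suppose that $j<T$, $j\le k$ and $n_j=g^j(n)$. Write $n_j=q\ell+i$ with $0\le i<q$. Then $i$ is live.

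If $j=k$, then E-2 matches with $y=a^\ell$. So $j<k$.

If $n_{j+1}>g(n_j)$, then E-3 matches with $y=a^\ell$.

If $n_{j+1}<g(n_j)$, write $n_{j+1}=A_i\ell'+r$ with $0\le r<A_i$. Since $B_i<A_i$, we have $\ell'\le\ell$, and $\ell'<\ell$ when $r\ge B_i$. So E-4 matches with $y=a^{\ell'}$ and $w=a^{\ell-\ell'-\delta}$.

Therefore $n_{j+1}=g^{j+1}(n)$. By induction, $k\ge T$.

(2) Let $z$ be such a string, with paddings $n_0,\dots,n_T$. It is admissible, so E-1 does not match. The $n_j$ are positive. They are pairwise distinct, since a repetition would make $T(n)$ infinite. Hence each string $ba^{40+n_j}b$ occurs exactly once in $z$.

We claim that if $u^q$ is a substring of $z$, then $u\in a^*$. Otherwise $u$ contains $b$, and $u^{q-1}$ contains at least 59 $b$'s. Runs of $z$ have length at most 5, so this occurrence of $u^{q-1}$ meets at least 11 consecutive runs. A block has only 10 runs. Thus $u^{q-1}$ contains $ba^{40+n_j}b$ for some $j$. That string then occurs twice in $u^q$, which is a contradiction.

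Consequently, in any match of E-2, E-3 or E-4, the values of $y$ and $w$ lie in $a^*$. Moreover, every occurrence of $P_d$ in $z$ is one of its blocks. The three forms would then give, respectively:

- $n_T=q|y|+i$ with $i$ live;
- $n_j=q|y|+i$ and $n_{j+1}>A_i|y|+B_i=g(n_j)$, for some $j<T$;
- $n_j=q(|y|+|w|+\delta)+i$ and $n_{j+1}=A_i|y|+r<g(n_j)$, for some $j<T$.

Each contradicts the choice of the paddings. □

**Proof of Theorem 3.** Delete variables from the error forms in all possible ways, always deleting all occurrences of a variable together. This gives finitely many patterns $\eta_1,\dots,\eta_s$, none containing $b^7$. A string has an error exactly when it lies in some $L(\eta_j)$. Let $\pi_3$, $h'$ and $t'$ be given by Lemma 6, and put
$$\tau_n=h'\,P_1a^n\,b^5x\,b^5\,t' .$$

Fix $n$ with $1\le T=T(n)<\infty$. For $e\in\{1,2\}^T$, define
$$M=L(\{\pi_3,\tau_n\}),\qquad L_e=L(\{\pi_3,\ h'P_1a^n\gamma_e\,t'\}).$$
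Since $L(\gamma_e)\subseteq L(b^5xb^5)$, we have $L_e\subseteq M$.

Consider a string in $M-L_e$. It has the form $h'P_1a^nz\,t'$, where $z$ begins and ends with $b^5$, and it lies outside $L(\pi_3)$. By Lemma 6 (1), $P_1a^nz$ has no error. By Lemma 7 (1), $z$ is well formed and has at least $T$ blocks. Since $z\notin L(\gamma_e)$, Lemma 3 (1) shows that the data of $z$ is $e$. Hence the sets $M-L_e$ are pairwise disjoint.

Next let $z$ be the well formed string with data $e$ and paddings $g(n),\dots,g^T(n)$. The string $h'P_1a^nz\,t'$ belongs to $L(\tau_n)$. It is outside $L(\pi_3)$ by Lemma 7 (2) and Lemma 6 (2). Also $z\notin L(\gamma_e)$ by Lemma 3 (1). So $M-L_e$ is nonempty.

By Lemma 1 (2), $\mathcal A$ asks at least $2^{T(n)}$ queries on $\{\pi_3,\tau_n\}$.

Finally, let $\varphi$ be total and computable. There are infinitely many $n$ with $\varphi(n)<T(n)<\infty$. Otherwise a finite table and $\varphi(n)+1$ steps of simulation would decide whether $T(n)<\infty$. For each such $n$, the learner asks more than $\varphi(n)$ queries. □

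The next theorem shows that the growth in Theorem 3 does not go beyond what the halting problem can compute.

**Theorem 4:** There is a learner, computable relative to the halting problem, that identifies every EFS $\{\pi,\tau\}$ using superset queries about EFSs of the same form. Its number of queries is bounded by a function of the size of the target that is also computable relative to the halting problem.

**Proof.** Let $\{\pi_*,\tau_*\}$ be the target, with $|\pi_*|\le|\tau_*|$, and let $L_*$ be its language. We count patterns up to renaming of variables.

First query $\{x_1\cdots x_j\}$ for $j=1,2,\dots$. The largest $j$ answered "yes" is $|\pi_*|$.

Next query $\{\pi\}$ for every pattern $\pi$ of length $|\pi_*|$. Whenever the answer is negative, query $\{\pi,\ x_1\cdots x_j\}$ for $j=1,2,\dots$. The largest $j$ answered "yes" is the length $j(\pi)$ of a shortest string in $L_*-L(\pi)$. Let $\ell$ be the maximum of $|\pi_*|$ and all the $j(\pi)$.

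Either $L_*=L(\pi_*)$, or $|\tau_*|\le j(\pi_*)\le\ell$. So $L_*$ is generated by two patterns of length at most $\ell$. Query all such pairs. Among those answered "yes", output one whose language is contained in all the others. This language is $L_*$. Inclusion can be decided with the halting problem, because membership in a pattern language is decidable.

The learner asks $(|\Sigma|+\ell)^{O(\ell)}$ queries. For targets of size at most $n$, the value $\ell$ has finitely many possibilities, and their maximum is computable from $n$ with the halting problem. □

If the learner is told a bound $n$ on the size of the target, the last step alone suffices. There are only $2^{O(n)}$ EFSs $\{\pi,\tau\}$ of size at most $n$ with at most one repeated variable. The lower bound of Theorem 1 also holds when $n$ is known. In that setting the number of queries needed for this class is therefore $2^{\Theta(n)}$.

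## 6. Conclusions

We have examined how far the regularity condition on restricted two-clause EFSs can be weakened. For two unit clauses, one additional occurrence of one variable already rules out learning with polynomially many membership and superset queries. For a base clause and a recursive clause, two repeated variables do so. A fixed pattern with more repeated variables pushes the number of queries for two unit clauses beyond every computable bound. Table 1 compares these results with the earlier ones.

**Table 1** Number of membership and superset queries for targets of size at most $n$ over a fixed finite alphabet.

| Form of the target | Repeated variables | Alphabet size | Queries |
|---|---|---|---|
| $\{\pi\}$ | any | $\ge2$ | polynomial [1] |
| $r\mathcal{EFS}$ | none | $\ge5$ | polynomial [7] |
| $\{\pi,\tau\}$ | one, occurring twice | $\ge2$ | $2^{\Omega(n)}$ (Theorem 1) |
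| $(\pi,\tau)$ | two, both in $\pi$ | $\ge2$ | $2^{\Omega(n)}$ (Theorem 2) |
| $\{\pi,\tau\}$ | a fixed number, all in $\pi$ | $\ge2$ | no computable bound (Theorem 3) |

Three questions remain. We do not know the least number of repeated variables for which Theorem 3 holds, nor whether one repeated variable suffices in Theorem 2. We also leave open whether Theorem 1 survives when equivalence or subset queries are allowed together with superset queries.
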